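# The Bandwidth Cost of Hiding Latency in Anarchic Federated Learning

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Delayed gradient averaging and its anarchic extension try to hide communication latency by letting clients compute freely while many messages are in transit. Existing lower bounds do not say how much latency can be hidden in this way, because they restrict what clients compute or send. In this paper, we determine the trade-off between rounds and bits in smooth non-convex federated learning (FL) with no such restriction. Let $d$ be the model dimension, $\Delta$ the initial gap, and $\zeta,\delta$ the first- and second-order data heterogeneity. Standard methods find an $\varepsilon$-stationary point in $O(K)$ rounds, where $K=\delta\Delta/\varepsilon^2$. For $\zeta/\varepsilon\ge\log^6K$, we show that reducing the number of rounds by a factor $s$ costs
$$\min\{s,\ \zeta/\varepsilon\}^{\Theta(d)}$$
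bits, up to polynomial factors. Thus no protocol with subexponential traffic saves more than a constant factor in rounds. The cost then saturates at a level set by the heterogeneity: with $(\zeta/\varepsilon)^{O(d)}$ bits per client, the number of rounds collapses to $O(\log K)$.

## KEYWORDS

federated learning, latency, bandwidth, data heterogeneity, communication complexity

## 1 INTRODUCTION

Federated learning trains one model on data held by many clients. Its running time depends on two properties of the network. Bandwidth can be increased by adding links, whereas latency is ultimately limited by distance. It is therefore natural to spend bandwidth and local computation in order to wait less often.

Delayed gradient averaging (DGA) [22] is built on this idea. A client keeps taking local steps while its gradients travel, and corrects its model when the average arrives. Li and Gong [13] combine DGA with anarchic FL [19], so that clients also choose when to participate and how much to compute. They point out that overlap shortens a round by a factor that grows without bound with the latency. However, their error bound also grows with the latency. This leaves the main question open: *how much of the time lost to latency can free computation and extra traffic recover?*

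The analysis of one algorithm cannot answer this question. Neither can the usual lower bounds, which confine iterates to a span or limit the number of oracle calls. An anarchic client may inspect its entire loss function and send any encoding of it. With unlimited traffic, one round is enough. The answer must therefore be a trade-off between rounds and bits.

In this paper, we determine that trade-off up to a constant factor in the exponent. Our contributions are the following.

- We prove that every randomized protocol with at most $K/s$ rounds communicates $\min\{s,\zeta/\varepsilon\}^{\Omega(d)}/K^4$ bits. The bound allows arbitrary messages and unlimited local computation. It holds for any number of clients and in every dimension $d\ge11$.
- We give two deterministic protocols that together match the bound. Both replace the single delayed correction of DGA by a table of corrections.
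- We deduce that the two standard measures of heterogeneity have different roles. The second-order measure $\delta$ fixes the number of rounds at any subexponential bandwidth. The first-order measure $\zeta$ fixes the bandwidth at which latency almost stops mattering.

Section 2 discusses earlier work. Section 3 gives the model and the protocols, and Section 4 states the results. All proofs are in the appendices.

## 2 RELATED WORK

Three lines of work are closest to this paper.

**Overlapping Computation and Communication.** DGA [22], its anarchic version [13], and the recent methods LOSCAR-SGD [15] and LACCO [12] continue local training while messages are in transit. These works analyze particular algorithms. Our lower bound covers all of them.

**Lower Bounds for Distributed Optimization.** Arjevani and Shamir [1] prove round lower bounds for convex problems under a span assumption. They remove the assumption for one round and ask for assumption-free bounds for many rounds. For non-convex problems, the bounds of Patel et al. [17] and Tyurin [18] restrict the supports of iterates or messages. Unrestricted lower bounds on bits are known for convex problems [8] and for local optima of a function shared by two players [3, 4]. To our knowledge, no published result gives the rounds–bits trade-off for stationary points or its dependence on heterogeneity.

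**Query Complexity of Stationary Points.** Gradient descent is optimal in high dimension [7], even against polynomially many parallel queries [20]. Zhou, Liu and Suzuki [21] recently proved its sequential optimality for every $d\ge7$. In fixed dimension, trapping algorithms find stationary points in few parallel rounds [6, 9, 20]. Query lower bounds do not apply to our clients, who know their own functions everywhere.

## 3 ANARCHIC PROTOCOLS WITH TABULATED CORRECTIONS

We first define the class of protocols. We then describe our two algorithms and the ideas behind the matching bounds.

### 3.1 System Setting and Problem Formulation

There are $N\ge2$ clients, and client $i$ knows a function $f_i:\mathbb R^d\to\mathbb R$. The goal is to find $w$ with $\|\nabla f(w)\|\le\varepsilon$, where $f=\frac1N\sum_if_i$. The smoothness $L$, the gap $\Delta$ and the heterogeneity parameters $\zeta,\delta$ are public and are defined in Section 4. We write
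$$K=\delta\Delta/\varepsilon^2,\qquad Z=\zeta/\varepsilon .$$
Logarithms are in base 2.

In each round of a *protocol*, every client broadcasts a message. The message is any function of the client's loss, a shared random seed, and the messages of earlier rounds. At the end, a designated client outputs a point, using its own loss and the whole transcript. The protocol *uses $B\ge1$ bits* if each seed admits at most $2^B$ transcripts, whatever the losses are.

This model contains anarchic and pipelined executions. The server has no data, so the clients can simulate it. Suppose that information needs time at least $D$ to pass between clients, and cut time into windows of length $D$. What a client sends in one window depends only on what others sent in earlier windows. Hence a run of duration $T$ is a protocol with at most $T/D+1$ rounds. Data-dependent decisions about when to send count as part of the transcript.

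### 3.2 Algorithm Design

Both algorithms run in stages of two rounds. Client 1, the *leader*, keeps the iterate and announces a rounded copy $\bar w$. The clients reply with a table on a net around $\bar w$. Recall that a ball of radius $r$ has an $h$-net with at most $(1+2r/h)^d$ points.

**Algorithm 1 (tabulated gradient correction).** Given $g\ge1$, set $h=\varepsilon/(8\delta)$, $r=gh/2$ and $w=0$. Repeat the following stage.

1. The leader announces $\bar w$ with $\|\bar w-w\|\le r/2$.
2. Each client reports $\nabla f_i$, to accuracy $\varepsilon/8$, on an $h$-net of the ball of radius $2r$ around $\bar w$. For $g=1$ the net is $\{\bar w\}$.
3. Let $y$ be the net point nearest to the current $w$, and let $\bar g(y)$ be the average report at $y$. The leader computes
$$v(w)=\nabla f_1(w)-\nabla f_1(y)+\bar g(y).\tag{1}$$
If $\|v(w)\|\le3\varepsilon/4$, it outputs $w$. Otherwise it moves $w$ a distance $\min\{\varepsilon/(2L),r/2\}$ along $-v(w)$. It repeats this step until the steps of the stage have total length at least $r$.

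**Algorithm 2 (shrinking value tables).** Set $T=\lceil\log(128K)/\log Z\rceil$, $\gamma=\varepsilon/(8T)$, $\Delta_t=\Delta/Z^t$, $r_t=\Delta_t/\gamma$ and $w_0=\bar w_0=0$. For $t=0,\dots,T-1$:

1. Each client reports $f_i(y)-f_i(\bar w_t)$, to accuracy $\Delta_{t+1}/8$, on a $\Delta_{t+1}/(8\zeta)$-net of the ball of radius $2r_t$ around $\bar w_t$.
2. The leader defines $\hat f(w)$ as $f_1(w)-f_1(y)$ plus the average report at $y$, where $y$ is the net point nearest to $w$.
3. It chooses $w_{t+1}$ to minimize $\hat f(w)+(t+1)\gamma\|w-w_t\|$ over $\|w-w_t\|\le r_t$, up to error $\Delta_{t+1}/2$. It announces the nearest net point as $\bar w_{t+1}$.

Finally, the clients report $\nabla f_i(\bar w_T)$ to accuracy $\varepsilon/8$. Using (1) with $y=\bar w_T$, the leader outputs any $w$ within $\varepsilon/(8\delta)$ of $\bar w_T$ that has $\|v(w)\|\le\varepsilon/2$.

### 3.3 Rationale

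With $g=1$, Algorithm 1 is the familiar drift correction [11, 17]. A single correction stays accurate over a distance of order $\varepsilon/\delta$, and a table extends that distance. Algorithm 2 uses instead that $f-f_1$ is $\zeta$-Lipschitz, so tables of one size work at every scale. Its invariant, a version of Ekeland's principle with a slowly increasing slope, is adapted from trapping algorithms [6, 9].

The main work is to show that no encoding is fundamentally better than a table. We build a loss whose stationary points reveal the last of a long sequence of secret keys. There are three difficulties.

First, the sequence can be far longer than $d$, so keys cannot have their own coordinates as in [7]. Also, small gradients force deep wells to be wide. We place the keys in nested balls and repeatedly transfer depth from narrow wells to wider ones. This is reminiscent of checkpointing in reversible computation [5].

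Second, these transfers must not create stationary points. We add a clock variable that is pushed forward when the current key is in place and backward when it is absent. Backward pointers, as in [10], exclude the intermediate cases.

Third, no client may recognize the true keys. We hide each key among decoys, in a variant of pointer chasing [2, 16]. As in [3, 4], auxiliary coordinates carry one party's local data into the other party's function.

## 4 COMPLEXITY ANALYSIS

We use the following standard assumptions.

**Assumption 1. (Smoothness).** *Each $\nabla f_i$ is $L$-Lipschitz, and $f(0)-\inf f\le\Delta$.*

**Assumption 2. (First-Order Heterogeneity).** *$\|\nabla f_i(w)-\nabla f(w)\|\le\zeta$ for all $i$ and $w$.*

**Assumption 3. (Second-Order Heterogeneity).** *Each $\nabla f_i-\nabla f$ is $\delta$-Lipschitz, where $0<\delta\le L$.*

Let $B^*(R)$ be the least number of bits used by a protocol that has at most $R$ rounds and succeeds with probability at least $1/2$ on every such instance.

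### 4.1 Main Results

There is an absolute constant $C_0$ for which both theorems hold. Assume
$$d\ge11,\qquad Z\ge\max\{C_0,\log^6K\},\qquad C_0\le s\le K,$$
and put $\mu=\min\{s,Z\}$.

**Theorem 1.** *Under Assumptions 1–3,*
$$B^*(K/s)\ \ge\ \mu^{d/1000}/K^4 .$$
*This remains true if every $f_i$ is required to be $(\delta/2)$-smooth with $\|\nabla f_i\|\le\zeta/2$.*

**Theorem 2.** *Under Assumptions 1–3, Algorithm 2 uses at most $R_0=6+2\log K/\log Z$ rounds and $NZ^{3d}$ bits. Moreover, if $K/s\ge R_0$, then*
$$B^*(K/s)\ \le\ \mu^{3d}\,NK\log Z .$$

**Remark:** When $K/s\ge R_0$ and $d\log\mu$ exceeds a large constant multiple of $\log(NK\log Z)$, the theorems give
$$\log B^*(K/s)=\Theta\big(d\,\log\min\{s,\ \zeta/\varepsilon\}\big).$$
A dimension that is logarithmic in the other parameters already meets this condition.

Taking $s$ to be a large constant in Theorem 1 gives the first consequence.

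**Corollary 1.** *Let $K$ be sufficiently large and $Z\ge\log^6K$. Every successful protocol with fewer than $2^d/K^4$ bits has $\Omega(K)$ rounds. On a network with latency $D$, it takes time $\Omega(D\delta\Delta/\varepsilon^2)$.*

**Remark:** Algorithm 1 with $g=1$ has $O(K)$ rounds, sends one quantized vector per message, and never overlaps computation with communication. Its latency cost is therefore optimal, up to a constant, among all protocols with fewer than $2^d/K^4$ bits.

Taking $s=Z$ gives a threshold.

**Corollary 2.** *Let $\max\{C_0,\log^6K\}\le Z\le K$ and $d\log Z>8000\log(NK)$. With $Z^{d/2000}$ bits, more than $K/Z$ rounds are necessary. With $Z^{4d}$ bits, $R_0$ rounds suffice.*

**Remark:** For $Z=K^{o(1)}$, raising the traffic to a fixed power takes the number of rounds from $K^{1-o(1)}$ to $O(\log K)$. The position of this transition depends on $\zeta/\varepsilon$ and $d$, but not on $L$, $\delta$ or $\Delta$.

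### 4.2 Discussions

**Comparison with DGA and AFL-DGA.** Our hard instances have exact gradients and satisfy the smoothness and bounded-gradient assumptions of [13]. The methods of [13, 22] send at most one vector per local step. When $d$ is large compared with the logarithm of their total traffic, Corollary 1 applies to them. Overlap can then make each round arbitrarily short relative to $D$, but the worst-case training time remains $\Omega(DK)$. Our constants are large, so the result does not rule out constant-factor gains in practice.

**Comparison with earlier lower bounds.** Theorem 1 answers the non-convex counterpart of the question in [1], and it tolerates traffic exponential in $d$. The communication term in the lower bound of [17] amounts to $\min\{K,Z^2\}$ rounds for zero-respecting algorithms in high dimension. Corollary 1 gives $\Omega(K)$ rounds even when $Z$ is polylogarithmic in $K$, without restricting the form of iterates or messages.

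## 5 CONCLUSION AND FUTURE WORK

We have shown that hiding a factor $s$ of the latency in non-convex FL costs $\min\{s,\zeta/\varepsilon\}^{\Theta(d)}$ bits, up to polynomial factors. The matching algorithms establish the information-theoretic limit, and we have not charged them for computation. Our results do not determine the constant in the exponent, the range $Z<\log^6K$, or the cost of using fewer than $R_0$ rounds.

## A LEMMA 1 AND PROOF

We begin with a discrete problem for two players, Alice and Bob. Fix positive integers $P,n$ and a multiple $W$ of $64$. Set $c_1=0$. Draw *keys* $c_2,\dots,c_{P+1}\in\mathbb Z_W$, *tags* $t_1,\dots,t_P\in\mathbb Z_W$ and *pads* $\omega_1,\dots,\omega_P\in\mathbb Z_W^2$ independently and uniformly. Let $\beta_p\in\mathbb Z_W^2$ be any fixed function of $c_1,\dots,c_{p-1}$. The *true entries* are
$$X_p^*=(c_p,t_p,\omega_p),\qquad Y_p^*=(t_p,c_{p+1},\omega_p+\beta_p).$$

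Alice's input $X$ consists of $P$ lists of $n$ entries each. List $p$ contains $X_p^*$ at a uniformly random position, and independent uniform elements of $\mathbb Z_W^4$ elsewhere. Bob's input $Y$ is formed in the same way from the $Y_p^*$. All positions and decoys are independent.

**Lemma 1.** *Consider a deterministic protocol with at most $2^H$ transcripts, in which Alice and Bob alternately send $M\le P-2$ messages, with Alice first and $M\ge2$ even. Any function of the transcript equals $c_P\bmod64$ with probability at most $1/16+4M\sqrt{H/n}$.*

**Proof:** We use two facts, valid for $l\ge1$.

- (a) Given a player's first $l$ true entries, that player's later true entries are independent and uniform.
- (b) A player's first $l$ true entries determine the other player's first $l-1$.

The inputs that produce a partial transcript $\pi$ form a rectangle $\mathcal X_\pi\times\mathcal Y_\pi$. Define
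$$\xi_l(\pi)=\Pr[X\in\mathcal X_\pi\mid X^*_{\le l}],\qquad\eta_l(\pi)=\Pr[Y\in\mathcal Y_\pi\mid Y^*_{\le l}].$$
Given all true entries, $X$ and $Y$ are independent, so $\pi$ has probability $\xi_P(\pi)\eta_P(\pi)$.

Let $\Pi_l$ denote the first $l$ messages. For odd $l$, let $\mathcal E_l$ be the event $\xi_P(\Pi_l)\le2\xi_l(\Pi_l)$. For even $l$, let it be the event $\eta_P(\Pi_l)\le2\eta_l(\Pi_l)$. The event $\mathcal E_0$ always holds.

Let $l$ be odd. The even case is symmetric. Alice's message does not change $\mathcal Y_\pi$. Summing over transcripts $\pi$ of $l$ messages, we get
$$\Pr[\mathcal E_{l-1}\setminus\mathcal E_l]\le2\,\mathbb E\sum_\pi\xi_P(\pi)\,\eta_{l-1}(\pi)\,\mathbf 1\{\xi_P(\pi)>2\xi_l(\pi)\}.\tag{2}$$

Fix $X^*_{\le l}$. By (b), this also fixes $Y^*_{\le l-1}$. Consider a new experiment. Draw $X$ from its law given $X^*_{\le l}$, independently draw $Y$ from its law given $Y^*_{\le l-1}$, and let $\Pi$ be the first $l$ messages. Put $V=X^*_{>l}$. The law of $\Pi$ given $V$ is $\xi_P\eta_{l-1}$, and its marginal law is $\xi_l\eta_{l-1}$.

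The conditional expectation of the sum in (2) is thus the probability of the set on which the joint law of $(V,\Pi)$ exceeds twice the product of its marginals. This probability is at most twice the total variation distance between those two laws. By Pinsker's inequality it is at most $2\sqrt{I(V;\Pi)}$.

By (a), all entries in Alice's lists $l+1,\dots,P$ are independent and uniform. The vector $U$ of true positions in these lists is independent of $(X,Y)$, and $V=X_U$. Hence $I(V;\Pi)\le I(X_U;\Pi\mid U)$. The $n$ simultaneous cyclic shifts of any position vector select disjoint, and therefore independent, sets of entries. Their mutual informations with $\Pi$ sum to at most $H$. Averaging gives $I(V;\Pi)\le H/n$. So (2) is at most $4\sqrt{H/n}$, and some $\mathcal E_l$ with $l\le M$ fails with probability at most $4M\sqrt{H/n}$.

On $\mathcal E_{M-1}\cap\mathcal E_M$, the full transcript satisfies $\xi_P\eta_P\le4\xi_{M-1}\eta_M$. The numbers $\xi_{M-1}(\pi)\eta_M(\pi)$ sum to one. They are independent of $c_P$ because $P\ge M+2$. So the probability that these two events hold and the guess is correct is at most $4/64$. This completes the proof.

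## B LEMMA 2 AND PROOF

We now encode the keys in a function $G(\tau,z)$. Its variables are a *clock* $\tau\in\mathbb R$ and two *registers* $z_1,z_2\in\mathbb R^m$. All constants in $O(\cdot)$ are absolute.

**Scales and centers.** Let $q\ge4^{10}$ be a power of $4$, let $J\ge1$, and put
$$W=q^{m/2},\qquad\rho_j=\frac{q^{j+5}}{(j+2)^2}\quad(j\ge-1).$$
Then $\rho_{j+1}\ge q\rho_j/4$. For $0\le j\le J$, choose vectors $e_j(c)\in\mathbb R^m$, $c\in\mathbb Z_W$, of norm at most $\rho_{j+1}/8$ and at distance at least $20\rho_j$ from each other and from $0$. They exist because a maximal separated set containing $0$ has at least $(q/640)^m>W$ points.

A *center of level $j$* is a point $\sum_{k=j}^Je_k(x_k)$, and $x_J,\dots,x_j$ are its *digits*. The origin counts as the center of level $J+1$. One center *extends* another if it is obtained by appending digits. Summing a geometric series gives:

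**(P1)** Every center extending a level-$j$ center is within $\rho_j/4$ of it. Distinct level-$j$ centers are at least $19\rho_j$ apart.

**The tour.** Take the complete $q$-ary tree with root at level $J$ and leaves at level $0$. Walk around it depth first, starting and ending at the root. Number the successive visits $p=1,\dots,P$, so that $q^J\le P\le3q^J$. Visit $p$ has level $j(p)$ and carries the key $c_p$.

For $k\ge j(p)$, let $p^{(k)}$ be the last visit of level $k$ at or before $p$. Let $u_p$ be the center with digits $c_{p^{(J)}},\dots,c_{p^{(j(p))}}$.

Call $p$ an *ascent* if it is reached from a child, and then let $o(p)$ be the previous visit to the same node. Call all other visits, including $p=1$, *descents*. Put $\beta_p=(c_{p-1},c_{o(p)})$ for ascents and $\beta_p=0$ for descents.

Give each visit a register $\nu(p)\in\{1,2\}$, starting with $\nu(1)=1$ and switching exactly at ascents. Write $\bar\nu(p)$ for the other register. Every complete subtree has an even number of edges, so an ascent satisfies $\nu(o(p))=\nu(p-1)=\bar\nu(p)$.

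**Doors.** For a descent, define the *door* $y^p=(u_p,u_p)$. For an ascent, define $y^p_{\nu(p)}=u_p$ and $y^p_{\bar\nu(p)}=u_{p-1}$. For $p\ge2$, call $p$ and all the visits $(p-1)^{(k)}$ *live at $p$*. At $p=1$, the live indices are $1$ and a dummy index $0$.

**(P2)** If $a\ge1$ is live at $p$, then
$$\|y^p_{\nu(a)}-u_a\|\le\rho_{j(a)}/2,\qquad\|y^p_{\bar\nu(a)}-u_a\|\le\rho_{j(a)+2}/2 .$$

For a descent, $u_p$ equals or extends every live $u_a$, so (P1) gives (P2). For an ascent to level $j$, the same argument covers the live visits above level $j$. The remaining visits are $p$, $p-1$ and $o(p)$. For each of them, $y^p_{\nu(a)}$ equals or extends $u_a$, which gives the first inequality. Their three centers extend a common center of level $j+1$, so they are within $\rho_{j+1}/2$ of each other. This gives the second inequality.

**Cutoffs.** Fix a smooth $\theta:\mathbb R\to[0,1]$ with $\theta=1$ on $(-\infty,0]$, $\theta=0$ on $[1,\infty)$, and $\theta'<0$ on $(0,1)$. Put
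$$\theta_k(x;\rho)=\theta(\|x\|/\rho-k),\qquad\psi(t)=\int_0^t\big(1-\theta(t'-1)\big)\,dt'.$$
Thus $\theta_k=1$ for $\|x\|\le k\rho$ and $\theta_k=0$ for $\|x\|\ge(k+1)\rho$. Also $\psi=0$ on $[0,1]$ and $\psi'=1$ on $[2,\infty)$. For a visit $p$ of level $j$, define
$$\phi_p(z)=\theta_1(z_{\nu(p)}-u_p;\rho_j)\ \theta_1(z_{\bar\nu(p)}-u_p;\rho_{j+2}).$$
Define $\chi_p$ in the same way with $\theta_2$ in place of $\theta_1$. Then $\phi_p>0$ implies $\chi_p=1$. Put $\phi_0=\chi_0=1$ and $j(0)=J$.

Let $\ell_p=\rho_{\max\{j(p-1),j(p)\}+2}$. The *drive* toward door $p$ is
$$\Phi_p(z)=\sum_{\nu=1}^2\int_{\|z_\nu-y^p_\nu\|}^\infty\psi'(t)\,\theta(t/\ell_p-3)\,dt\ \in[0,8\ell_p].$$
It has slope $1$ toward $y_\nu^p$ whenever $2\le\|z_\nu-y_\nu^p\|\le3\ell_p$.

**Phases and weights.** Let $\lambda$ be a large absolute constant, $T_0=0$ and $T_p=T_{p-1}+3\lambda\ell_p$. *Phase $p$* is the interval $[T_{p-1},T_p]$. Using rescaled copies of $\theta$, define two functions of $\tau$.

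- $\kappa_p$ rises from $0$ to $1$ in the first third of the phase, equals $1$ in the middle third, and falls to $0$ in the last third. It vanishes outside the phase.
- $\sigma_p$ rises from $0$ to $1$ in the middle third and is constant before and after it.

Next define weight vectors $H^p(\tau)$, indexed by $0,\dots,P$. The vector $H^0$ gives weight $2\tau$ to index $0$ and nothing to the others. Obtain $H^p$ from $H^{p-1}$ as follows.

- For a descent, freeze the weight of $p-1$ at its value at time $T_{p-1}$, and give $p$ the weight $2(\tau-T_{p-1})$.
- For an ascent, move the weights of $p-1$ and $o(p)$ onto $p$.

By induction, $H^p$ has total weight $2\tau$, and for $p\ge1$ it is supported on the visits $p^{(k)}$. Only its $p$-th coordinate depends on $\tau$. That coordinate is twice the time since the start of the phase that first entered the node of $p$.

In phase $p$, let $h=(1-\sigma_p)H^{p-1}+\sigma_pH^p$. This vector is nonnegative and supported on the live indices. For $\tau\le0$, let $h=H^0$. For $\tau\ge T_P$, only $h_P$ is nonzero, and we continue it by $h_P'=2\theta(\tau-T_P)$. Finally, define
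$$G=-\tau+\sum_{a=0}^Ph_a\phi_a+\sum_{p=1}^P\kappa_p(\chi_{p-1}+\chi_p)\Phi_p-\sum_{\nu=1}^2\rho_{J+2}\,\psi\!\left(\frac{\|z_\nu\|}{\rho_{J+2}}\right).\tag{3}$$

**Lemma 2.** *If $\|\nabla G(\tau,z)\|<1/4$, then $\phi_P(z)>0$. In particular, $z$ determines $c_P$.*

**Proof:** For $\tau\le0$ we have $\partial_\tau G=1$. For $\tau\ge T_P$ and $\phi_P(z)=0$ we have $\partial_\tau G=-1$. It remains to exclude $\|\nabla G\|<1/4$ when $\tau$ lies in some phase $p$.

Move one register $z_\nu$ straight toward $y^p_\nu$ at unit speed. By (P2), wherever a cutoff of a live visit varies in $z_\nu$, this direction makes an angle of at most $30^\circ$ with the direction to the cutoff's center. The same holds for the last term of (3). The drive $\Phi_p$ does not decrease either. Hence *every term of (3) has a nonnegative derivative along this move*, and it suffices to find one term whose derivative is at least $1/4$. Applied to the last term, this shows that $\|z_\nu\|<2\rho_{J+2}$ for both registers.

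Since $|\kappa_p'|=O(1/(\lambda\ell_p))$, a large $\lambda$ ensures
$$\Big|\partial_\tau G+1-\sum_ah_a'\phi_a\Big|\le1/4.\tag{4}$$

*Outer thirds.* Exactly one weight $h_a$ varies, with $h_a'=2$. Here $a=p-1$ in the first third and $a=p$ in the last. By (4), $\phi_a\in(1/4,3/4)$, so $a\ge1$. One factor of $\phi_a$ therefore lies in $(1/4,9/10)$, where $|\theta'|$ is bounded below, and the other exceeds $1/4$.

Moving the register of the former factor toward the door increases $\phi_a$ at rate $\Omega(1/\rho_{j(a)+2})$. Moreover,
$$h_a\ge2(\tau-T_{a-1})\ge4\lambda\rho_{j(a)+2}.$$
So $h_a\phi_a$ has derivative $\Omega(\lambda)\ge1$, a contradiction.

*Middle third.* Only the weights of $p-1$, $p$ and, for an ascent, $o(p)$ vary. The weight of $o(p)$ is nonincreasing. If $\phi_{p-1}=\phi_p=0$, then (4) gives $\partial_\tau G\le-3/4$, a contradiction.

Otherwise $\kappa_p(\chi_{p-1}+\chi_p)\ge1$. Also $\|z_\nu-y_\nu^p\|\le3\ell_p$ for both registers, by (P2) or, when $p=1$, by the bound on $\|z_\nu\|$. If either distance is at least $2$, the drive term has derivative at least $1$. So both distances are below $2$. By (P2), every live $\phi_a$ then equals $1$. Since $\sum_ah_a'=2$, (4) gives $\partial_\tau G\ge3/4$, a contradiction.

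Finally, $\phi_P>0$ places $z_{\nu(P)}$ within $2\rho_J$ of $e_J(c_P)$, which identifies $c_P$. This completes the proof.

## C LEMMA 3 AND PROOF

Neither player knows $G$. We now simulate it by a sum of two functions, one known to each player, using two further registers $\alpha_1,\alpha_2\in\mathbb R^{4m}$.

Call an input $(X,Y)$ *clean* if all keys in $X$ are distinct, and the only repeated tags are the $P$ true tags, each occurring exactly twice. By a union bound, the input is clean with probability at least $1-3(nP)^2/W$.

**Lemma 3.** *There is an absolute constant $\varepsilon_0>0$ with the following property. There are smooth functions $F_A,F_B$ on $\mathbb R^{10m+1}$, determined by $X$ and $Y$ respectively, such that with $F=F_A+F_B$:*

1. *$F_A$ and $F_B$ have Hessians of norm $O(1)$ and gradients of norm $O(q^4(J+1)^3)$;*
2. *$F(0)-\inf F=O(q^{J+8})$;*
3. *on clean inputs, $\|\nabla F(\tau,z,\alpha)\|\le\varepsilon_0$ implies $\phi_P(z)>0$.*

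**Proof:** *Auxiliary centers.* Alice's *answer* to a digit $c$ is the tag and pad of her first entry with key $c$, over all her lists. It is $\bot$ if there is no such entry. There are $W^3+1\le W^4$ possible answers. As before, we can assign them vectors $e_j'(\cdot)\in\mathbb R^{4m}$ of norm at most $\rho_j/8$ and mutual distance at least $20\rho_{j-1}$.

Sums of these vectors over levels $J,\dots,j$ are the *auxiliary centers* of level $j$. They satisfy (P1) with $\rho_{j-1}$ in place of $\rho_j$. For a center $u$, let $v(u)$ be the auxiliary center whose digits are Alice's answers to the digits of $u$.

*Bob's function.* Write $G=G_0+\sum_{p=1}^PG_p$, where
$$G_p=h_p\phi_p+\chi_p(\kappa_p\Phi_p+\kappa_{p+1}\Phi_{p+1})$$
and the last product is omitted for $p=P$. The remainder $G_0$ is public, because $c_1=0$.

The doors $y^p$ and $y^{p+1}$ are determined by the digits of $u_p$ together with $c_{p+1}$ and $\beta_p$. So $G_p$ depends on the keys only through $(u_p,c_{p+1},\beta_p)$. Let $G_p[u,c,\beta]$ be the same formula with an arbitrary center $u$ of level $j(p)$ and arbitrary values $c,\beta$.

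Say that $p$ *accepts* an auxiliary center $v$ of level $j(p)$ if, for every $k\ge j(p)$, the level-$k$ digit of $v$ has a tag that occurs in Bob's list $p^{(k)}$. Suppose that $v$ is accepted and has last digit $(t,\omega)$. Take the first entry $(t,c,b)$ with this tag in Bob's list $p$, and put $c(v)=c$ and $\beta(v)=b-\omega$. Define
$$-F_B=G_0+\sum_{p=1}^P\widetilde G_p,\qquad
\widetilde G_p=\sum_u\ \sum_{v\text{ accepted by }p}\theta_3(\alpha_{\nu(p)}-v;\rho_{j(p)-1})\,G_p[u,c(v),\beta(v)],$$
where $u$ ranges over centers of level $j(p)$. The summands of $\widetilde G_p$ have disjoint supports.

*Bounds for Bob.* Put $E_j=q^{j+8}$. For $1\le k\le j$, the tour below a node of level $j$ contains $2q^{j-k+1}$ phases of length $3\lambda\rho_{k+2}$. Their total length is
$$6\lambda E_j\sum_{k=1}^j(k+4)^{-2}=O(E_j).$$
The phases that enter and leave the node also have length $O(E_j)$. Hence the weight of a level-$j$ visit and both of its drives are $O(E_j)$. Note that
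$$E_j/\rho_{j-1}=q^4(j+1)^2,\qquad E_j/\rho_{j-1}^2=(j+1)^4q^{-j}.\tag{5}$$

For a visit $p$ of level $j$, the factors of $\widetilde G_p$ vary on length scales at least $\rho_{j-1}$, in $\tau$ as well as in $z$ and $\alpha$. There are two exceptions: a drive near its door, and the final flattening of $h_P$. These have first and second derivatives $O(1)$, and only $O(1)$ of them are active at any time. Apart from them, $\widetilde G_p$ has gradient $O(E_j/\rho_{j-1})$ and Hessian $O(E_j/\rho_{j-1}^2)$.

At any time only $O(1)$ visits per level contribute, and $G_0$ has gradient and Hessian $O(1)$. Summing (5) over $j$ proves part 1 for $F_B$. Let $\Gamma_j=C_1E_j/\rho_{j-1}$. We choose the absolute constant $C_1\ge1$ so that the level-$j$ terms together have $\alpha$-gradient at most $\Gamma_j/4$.

*Alice's function.* Let $\mathrm{ans}(u)$ be her answer to the last digit of $u$. Define
$$A_j(x)=\sum_{k=j}^J\ \sum_{u\text{ of level }k}\theta_4(x-u;\rho_k)\,e_k'(\mathrm{ans}(u)),$$
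$$F_A=\sum_{\nu=1}^2\sum_{j=0}^J\Gamma_j\rho_{j-1}\,\psi\!\left(\frac{\|\alpha_\nu-A_j(z_\nu)\|}{\rho_{j-1}}\right).$$

By (P1), if $x$ is within $5\rho_k$ of a level-$k$ center, then all terms of $A_j$ above level $k$ are locally constant. So at most one level varies at any point. It follows that
$$\|DA_j\|=O(1),\qquad\|D^2A_j\|=O(1/\rho_j).$$
We also have $\|A_j-A_0\|\le\rho_{j-1}/4$, and $A_j(x)=v(u)$ whenever $x$ is within $4\rho_j$ of a level-$j$ center $u$. The level-$j$ terms of $F_A$ thus have gradient $O(\Gamma_j)$ and Hessian $O(\Gamma_j/\rho_{j-1})$. By (5), part 1 holds for $F_A$.

*The gap.* Every center of level at most $J$ has norm at least $19\rho_J$. So $A_j(0)=0$ and $F(0)=0$. We have $F_A\ge0$. For $\tau\le0$ we have $-F_B\le0$. For $\tau\ge0$,
$$-F_B\le2T_P+2+16\max_p\ell_p=O(E_J).$$
This proves part 2.

*Stationary points.* Let the input be clean. Then $p$ accepts $v(u)$ exactly when $u=u_p$, and in that case Bob decodes the true $c_{p+1}$ and $\beta_p$. We claim the following.

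**(P3)** Let $j=j(p)$ and $\nu=\nu(p)$. Near any point with $\|\alpha_\nu-A_j(z_\nu)\|<3\rho_{j-1}$, we have $\widetilde G_p=G_p$.

If $z_\nu$ is at least $4\rho_j$ from every level-$j$ center, both functions vanish nearby. Otherwise let $u$ be the nearby center, so that $A_j(z_\nu)=v(u)$. The cutoff in $\alpha_\nu$ is then locally $1$ for $v=v(u)$ and locally $0$ for every other $v$. Thus $\widetilde G_p$ equals $G_p$ nearby if $u=u_p$, and both vanish nearby if $u\ne u_p$. This proves (P3).

Now suppose $\|\nabla F\|\le\varepsilon_0$. Fix $\nu$ and let
$$S_j=\Gamma_j\,\psi'\big(\|\alpha_\nu-A_j(z_\nu)\|/\rho_{j-1}\big).$$
If $\alpha_\nu=A_0(z_\nu)$, all $S_j$ vanish. Otherwise move $\alpha_\nu$ straight away from $A_0(z_\nu)$ at unit speed. When $S_j>0$, we have
$$\|\alpha_\nu-A_j(z_\nu)\|>\rho_{j-1}\ge4\|A_j(z_\nu)-A_0(z_\nu)\|,$$
so Alice's level-$j$ term increases at rate at least $S_j/2$.

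By (P3), Bob's level-$j$ terms have zero derivative in $\alpha_\nu$ unless $S_j=\Gamma_j$. Their derivative is therefore at most $S_j/4$ in absolute value in all cases. Hence $\sum_jS_j\le4\varepsilon_0$.

Take $\varepsilon_0<1/4$. Then $S_j<1\le\Gamma_j$, so $\|\alpha_\nu-A_j(z_\nu)\|<2\rho_{j-1}$ for all $j$ and both registers. By (P3), $F_B=-G$ near the point. The bound on $\sum_jS_j$ also gives $\|\nabla_zF_A\|=O(\varepsilon_0)$. Therefore $\|\nabla G\|=O(\varepsilon_0)$, which is below $1/4$ for a small absolute $\varepsilon_0$. Lemma 2 now gives part 3. This completes the proof.

## D PROOF OF THEOREM 1

**Proof:** Consider a successful protocol with $R=\lfloor K/s\rfloor\ge1$ rounds and $B$ bits. Choose the parameters as follows.

- $q$ is the largest power of $4$ with $q^{10}\le\mu$.
- $m=\lfloor(d-1)/10\rfloor\ge d/20$.
- $M=2R+2$.
- $J$ is the least integer with $q^J\ge M+2$.

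For large $C_0$, $q$ exceeds any required absolute constant and $q\ge\mu^{1/12}$. Since $q^J\le6qR$,
$$q^{J+8}\le6K/q,\qquad M+2\le P\le K,\qquad J+1\le\log K,\qquad\sqrt W\ge\mu^{d/1000}.\tag{6}$$

*The instance.* Give $N_A=\lfloor N/2\rfloor$ clients the function $(N/N_A)F_A$, and give the others $(N/(N-N_A))F_B$. These functions ignore any spare coordinates. Both multipliers are at most $3$, and the average is $F$. By Lemma 3, all the functions are $\Lambda$-smooth for an absolute constant $\Lambda$.

Let $a=\varepsilon/\varepsilon_0$ and $b=2\Lambda a/\delta$. Replace each client's function $\hat F_i$ by $f_i(w)=ab\,\hat F_i(w/b)$. Each $f_i$ is then $(\delta/2)$-smooth. Lemma 3 and (6) give
$$f(0)-\inf f=O(\varepsilon^2q^{J+8}/\delta)=O(\Delta/q)\le\Delta .$$
Since $q^5\le\sqrt Z$ and $\log^3K\le\sqrt Z$, they also give
$$\|\nabla f_i\|=O(\varepsilon q^4\log^3K)=O(\zeta/q)\le\zeta/2 .$$
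So Assumptions 1–3 hold for every input $(X,Y)$. On clean inputs, any $\varepsilon$-stationary point of $f$ determines $c_P$.

*The reduction.* We show that
$$B+6\ge\sqrt W/(2000K^3).\tag{7}$$
This is immediate if $\sqrt W<10P$. Otherwise take $n=\lfloor\sqrt W/(10P)\rfloor\ge\sqrt W/(20K)$. The input is then clean with probability at least $0.97$. Fix a seed for which the protocol succeeds with probability at least $1/2$ over the input.

Alice and Bob simulate their groups of clients with two messages per round. In two further messages, the player who holds the designated client announces the resulting guess of $c_P\bmod64$, and the other sends nothing. This gives $M$ messages and at most $2^{B+6}$ transcripts. By Lemma 1,
$$0.47\le\frac1{16}+4M\sqrt{\frac{B+6}{n}} .$$
Hence $B+6\ge n/(100M^2)$, which implies (7). Since $B\ge1$ and $K\ge C_0$, (6) and (7) give $B\ge\mu^{d/1000}/K^4$. This completes the proof.

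## E PROOF OF THEOREM 2

**Proof:** *Encoding.* The leader already knows each $\nabla f_i(y)$ to within $2\zeta$, from its own gradient. Client $i$ can therefore round each coordinate to a multiple of $\varepsilon/(8\sqrt d)$ and send the resulting integer modulo a number of order $\sqrt dZ$, as in [14]. This costs $O(d\log(dZ))$ bits per gradient. Similarly, the leader knows $f_i(y)-f_i(\bar w_t)$ to within $4\zeta r_t$. Each value in Algorithm 2 thus costs $O(\log(TZ))$ bits.

*Algorithm 1.* During a stage, the iterate stays within $r/2+r+r/2=2r$ of $\bar w$. By Assumption 3,
$$\|v(w)-\nabla f(w)\|\le\delta h+\varepsilon/8=\varepsilon/4 .$$
So any output is $\varepsilon$-stationary.

If there is no output, $f$ decreases along $-v(w)$ with slope at least $\varepsilon/2$. A step of length $l\le\varepsilon/(2L)$ then lowers $f$ by at least $l\varepsilon/2-Ll^2/2\ge l\varepsilon/4$. A completed stage lowers $f$ by at least $\varepsilon r/4=g\varepsilon^2/(64\delta)$. Hence there are at most $64K/g+1$ stages. Each new $\bar w$ can be chosen from an $(r/2)$-net of the previous ball, at a cost of $O(d)$ bits.

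Take $g=256s$. The number of rounds is at most $K/(2s)+2\le K/s$, and each table has at most $(768s)^d$ points. For large $C_0$, the total number of bits is at most $s^{3d}NK\log Z$.

*Algorithm 2.* We prove by induction that
$$f(w)\ge f(w_t)-t\gamma\|w-w_t\|-\Delta_t\qquad\text{for all }w.\tag{8}$$
For $t=0$ this is Assumption 1. Assume (8), and let $\Psi(w)=f(w)+(t+1)\gamma\|w-w_t\|$. Then
$$\Psi(w)\ge\Psi(w_t)+\gamma\|w-w_t\|-\Delta_t,$$
so $\Psi$ attains its global minimum within distance $r_t$ of $w_t$.

Since $\|\bar w_t-w_t\|\le\Delta_t/(8\zeta)\le r_t$, the table covers this ball. By Assumption 2, $\hat f$ differs there from $f-f(\bar w_t)$ by at most $\Delta_{t+1}/4$. Hence $\Psi(w_{t+1})\le\min\Psi+\Delta_{t+1}$. The triangle inequality gives (8) for $t+1$.

At the end, $T\gamma=\varepsilon/8$ and $\Delta_T\le\varepsilon^2/(128\delta)$. By (8), the function $f(w)+(\varepsilon/4)\|w-w_T\|$ has a global minimizer $w^*$ within $8\Delta_T/\varepsilon\le\varepsilon/(16\delta)$ of $w_T$. This point satisfies $\|\nabla f(w^*)\|\le\varepsilon/4$ and lies within $\varepsilon/(8\delta)$ of $\bar w_T$. On that ball, $\|v-\nabla f\|\le\varepsilon/4$. So a point with $\|v\|\le\varepsilon/2$ exists there, and every such point is $\varepsilon$-stationary.

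The algorithm has at most $2T+2\le R_0$ rounds. Each table has at most $(257TZ^2)^d$ points, and $T\le\log K\le Z^{1/6}$. For large $C_0$, the total number of bits is at most $NZ^{3d}$.

Using Algorithm 1 when $s\le Z$ and Algorithm 2 when $s>Z$ gives the stated bound on $B^*(K/s)$. This completes the proof.
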